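# Self-concordant barriers for convex sets that are quadratic in most directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex body of dimension $N$ has a self-concordant barrier with parameter $N$, while the second-order cone has one with parameter 2 in every dimension. We prove two bounds that connect these facts. First, let $F$ be defined on the interior of a closed convex set without lines, and let $\exp(-F/\nu)$ be concave. If $F$ is a self-concordant barrier on each slice parallel to one subspace of codimension $k$, then the set has a barrier with parameter $O(k+\nu)$. No differentiability is needed across the slices. In particular, a convex body whose parallel slices of codimension $k$ are ellipsoids has a barrier with parameter $O(k+1)$. Second, the epigraph of a $C^2$ function with $\nabla^2f\succeq I$ and $\log\det\nabla^2f\le\tau$ has a barrier with parameter $O(1+\tau)$. Both bounds are independent of the dimension and, in the worst case, optimal up to absolute constants.

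**Keywords:** self-concordant barrier, universal barrier, second-order cone, analytic center, log-concave function

## 1 Introduction

Interior point methods, including the analytic center cutting plane method (ACCPM), handle a convex constraint through a self-concordant barrier. The parameter of this barrier controls the number of Newton steps needed to follow the central path, or to recover the analytic center after the constraint is added as a cut. It is therefore a basic problem to determine which constraints have barriers with a small parameter.

The answer can be very different from the size of the constraint. Goffin and Vial [10] recover the center after $p$ linear cuts in $O(p\log(p+1))$ Newton steps. Oskoorouchi and Goffin [16], looking for a cheaper substitute for semidefinite cuts, show that a second-order cone cut needs only $O(1)$ steps, whatever its dimension. Oskoorouchi and Mitchell [17] treat several such cuts, and Basescu and Mitchell [1] treat more general conic cuts. The advantage found in [16] comes from the fact that the quadratic variables of a second-order cone contribute nothing to the barrier parameter.

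The general existence theory does not see this advantage. Nesterov and Nemirovskii [15] construct a universal barrier with parameter $O(N)$ in dimension $N$, and Bubeck and Eldan [6] construct the entropic barrier. Lee and Yue [12] and Chewi [7] sharpen the respective bounds to $N$. These bounds count every variable, quadratic or not.

Smaller parameters are known for sets with special structure. Güler and Tunçel [11] determine the optimal parameter of homogeneous cones, and Zhang, Fu, and Dai [20] that of the three-dimensional power cone. For nonlinear conic inequalities the standard tool is the composition rule of [15, Section 5.1]. It requires a smooth map satisfying a third derivative inequality known as *compatibility*, which must be verified in each case; see Fawzi and Saunderson [8]. Nemirovski's theory of self-concordant convex-concave functions [13] also requires smoothness in all variables. A smooth boundary alone does not appear to be enough: Bubeck, Cohen, Lee, and Li [5] prove a nearly linear lower bound for symmetric barriers on $\ell_p$ balls with $p>2$.

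In this paper we show that quadratic directions remain free of charge in two general situations.

In the first, the remaining directions are $k$ fixed coordinates, on which the set may depend in a nonsmooth way. Suppose that a closed convex set contains no line, that $\exp(-F/\nu)$ is concave on its interior, and that $F$ is a self-concordant barrier whenever those coordinates are fixed. We prove that the set has a barrier with parameter $O(k+\nu)$ (Theorem 8). When $k$ is the full dimension, this gives the $O(N)$ bound. It also removes compatibility as a condition for existence. If a proper cone has a $\nu$-barrier, then the hypograph of *every* map that is concave with respect to this cone, on a $k$-dimensional domain without lines, has an $O(k+\nu)$-barrier.

In the second situation there is no distinguished subspace. A $C^2$ function $f$ with $\nabla^2f\succeq I$ may fail to be quadratic in directions that change from point to point. We prove that its epigraph has a barrier with parameter $O(1+\sup\log\det\nabla^2f)$ (Theorem 15). No assumption is made on third derivatives.

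Both results follow from a new rule of self-concordant calculus (Theorem 6). If $\Phi(w,\xi)$ is concave in $w$ and self-concordant in $\xi$ on a common domain, then $\log\int e^{\Phi(w,\xi)}dw$ is self-concordant up to an absolute constant. The bilinear case is the one underlying the entropic barrier [6]. Like the universal barrier theorem, our results concern existence. The barriers are defined by integrals, the constants are large, and we make no claim about the cost of evaluation.

The paper has the following structure. Section 2 collects known properties of barriers and log-concave functions. Section 3 proves the integration rule. Sections 4 and 5 derive the two bounds and show that their orders cannot be improved. Section 6 gives the consequence for recentering in the ACCPM.

## 2 Self-concordant barriers: definitions and properties

We write $\|\cdot\|$ for the Euclidean norm, $K^\circ$ for the interior of $K$, and $g^*(\xi)=\sup_x\{\xi^Tx-g(x)\}$ for the conjugate of $g$. A cone is *proper* if it is closed, convex, pointed and has nonempty interior. All constants in $O(\cdot)$ are absolute unless stated otherwise.

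**Definition 1** *A convex $C^3$ function $g$ on an open convex set $X$ is $M$-self-concordant if it tends to $+\infty$ at every boundary point of $X$ and*

$$|D^3g(x)[h,h,h]|\le 2M\,\big(D^2g(x)[h,h]\big)^{3/2}$$

*for all $x$ and $h$. When $M=1$ it is called self-concordant. A $\nu$-barrier for a closed convex set $K$ is a self-concordant function on $K^\circ\neq\emptyset$ satisfying*

$$(Dg(x)[h])^2\le\nu D^2g(x)[h,h].$$

The last inequality is equivalent to concavity of $e^{-g/\nu}$. If $g$ is $M$-self-concordant, then $M^2g$ is self-concordant. We denote by $\vartheta(K)$ the infimum of the parameters of barriers for $K$.

**Lemma 2** *Let $g$ be self-concordant on $X$.*

1. *Put $u=Dg(x)[h]$ and $r=(D^2g(x)[h,h])^{1/2}$. If $x+h\in X$, then $g(x+h)-g(x)\ge u+r-\log(1+r)$. If $r<1$, then $x+h\in X$ and $g(x+h)-g(x)\le u-r-\log(1-r)$.*
2. *If $\nabla^2g\succ0$, then $g^*$ is self-concordant on its domain, which is the open set $\nabla g(X)$, and $\nabla^2g^*(\nabla g(x))=\nabla^2g(x)^{-1}$. Minimizing such a $g$ over some of its variables preserves self-concordance when the minima are attained.*
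3. *If $g$ is a $\nu$-barrier for $K$, then $Dg(x)[x'-x]\le\nu$ for $x'\in K$. Its restriction to an affine subspace meeting $K^\circ$ is a $\nu$-barrier. If $K$ contains no line, then $\nabla^2g\succ0$, and the domain of $g^*$ consists of the $\xi$ with $\xi^Td<0$ for all nonzero recession directions $d$ of $K$.*
4. *If $K$ contains no line and has a $\nu$-barrier, then the closed conic hull of $K\times\{1\}$ and its dual cone have $O(\nu)$-barriers.*
5. $\vartheta(\Re^k_+)=k$.

**Proof.** See Nesterov and Nemirovskii [15], Chapter 2 and Proposition 5.1.4, and Nesterov [14], Chapter 5. ■

Since $r-\log(1+r)\ge r/2-1/5$, Part 1 implies that whenever $x\pm h\in X$ and $c\in\Re$,

$$|u-c|+\frac r2\le\frac15+\max_{\pm}\{g(x\pm h)-g(x)\mp c\}.\tag{1}$$

The next lemma lists the integral inequalities that we need.

**Lemma 3**

1. *Let $0<\alpha<1$. If nonnegative measurable functions satisfy $f_3(\alpha x+(1-\alpha)y)\ge f_1(x)^\alpha f_2(y)^{1-\alpha}$ for all $x,y$, then $\int f_3\ge(\int f_1)^\alpha(\int f_2)^{1-\alpha}$. In particular, marginals of log-concave functions are log-concave.*
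2. *A real random variable $Y$ with a log-concave density satisfies $|\mathbf E(Y-\mathbf EY)^3|\le2(\operatorname{Var}Y)^{3/2}$.*
3. *If each $c_\omega(x)$ is positive and concave in $x$ and $p>0$, then $(\int c_\omega(x)^{-p}d\omega)^{-1/p}$ is concave on any convex set where the integral is finite.*

**Proof.** Part 1 is the Prékopa–Leindler inequality [18], Part 2 is proved in [6], and Part 3 follows from the reverse Minkowski inequality. ■

## 3 Integration over a concave parameter

In this section we work under the following assumption.

**Assumption 1** *The sets $W\subseteq\Re^k$ and $X\subseteq\Re^N$ are nonempty, open and convex. The function $\Phi:W\times X\to\Re$ is concave in $w$ for each $\xi\in X$, and self-concordant on $X$ for each $w\in W$.*

Define

$$G(\xi)=\log\int_We^{\Phi(w,\xi)}dw,\qquad \mathcal D=\{\xi\in X:G(\xi)<\infty\}.\tag{2}$$

The derivatives of $G$ are expressed by moments of the derivatives of $\Phi$ in $\xi$. These are not affine functions of $w$, so Part 2 of Lemma 3 does not apply. We control them by comparing the log-concave functions $e^{\Phi(\cdot,\xi)}$ and $e^{\Phi(\cdot,\xi\pm h)}$.

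### 3.1 The ratio of two log-concave functions

The next proof adapts Borell's argument for the tails of a norm [2].

**Lemma 4** *Let $p$ and $q$ be positive log-concave functions on $W$, where $p$ is the density of a probability measure $\mathbf P$. Let $\delta=\log(q/p)$. If $\mathbf P(|\delta|\le1)\ge7/8$, then*

$$\mathbf P(\delta>s)\le5^{-s/5}\quad\text{for } s>5,\qquad\text{and}\qquad \mathbf E\max\{\delta,0\}^3\le305.$$

**Proof.** Let $A=\{|\delta|\le1\}$, $S=\{\delta>s\}$ and $\alpha=5/s$. Take $x\in S$, $y\in A$ and $z=\alpha x+(1-\alpha)y$. Log-concavity of $p$ gives $p(z)\ge p(x)^\alpha p(y)^{1-\alpha}$. If $z\in A$, then log-concavity of $q$ gives more:

$$e\,p(z)\ge q(z)\ge q(x)^\alpha q(y)^{1-\alpha}\ge e^{4}p(x)^\alpha p(y)^{1-\alpha}.$$

Thus Part 1 of Lemma 3 applies to

$$f_1=p1_S,\qquad f_2=p1_A,\qquad f_3=p\,(1_{W\setminus A}+e^{-3}1_A).$$

It yields

$$\tfrac78\,\mathbf P(S)^\alpha\le\tfrac18+e^{-3}<\tfrac7{40},$$

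which is the tail bound. The third moment is at most $125+\int_0^\infty3s^25^{-s/5}ds\le305$. ■

### 3.2 Self-concordance of the integral

We first justify differentiation under the integral sign.

**Lemma 5** *The set $\mathcal D$ is open and convex. On this set $G$ is convex and $C^3$, and its integral may be differentiated three times under the integral sign. Moreover, $G$ tends to $+\infty$ at the boundary of $\mathcal D$.*

**Proof.** Convexity follows from Hölder's inequality. Fix $\xi_0\in\mathcal D$ and $w_0\in W$. An integrable log-concave function that is positive on an open set tends to zero at infinity. Hence there is $R>0$ such that

$$\Phi(v,\xi_0)\le\Phi(w_0,\xi_0)-2\quad\text{for all } v\in W \text{ with } \|v-w_0\|=R.$$

Let $T$ be the closure of $\{v\in(w_0+W)/2:\|v-w_0\|\le R\}$. This is a compact subset of $W$. A finite concave-convex function on a product of open convex sets is continuous [19, Theorem 35.1]. So for all $\xi$ in a small ball $\|\xi-\xi_0\|\le2\varepsilon$, the difference $\Phi(v,\xi)-\Phi(w_0,\xi)$ is uniformly bounded on $T$, and is at most $-1$ when also $\|v-w_0\|=R$.

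Given $w\in W$, apply concavity on the segment from $w_0$ to $w$. Use its midpoint if $\|w-w_0\|\le2R$, and its point at distance $R$ from $w_0$ otherwise. This gives, throughout the ball,

$$\Phi(w,\xi)\le U(w):=c-\|w\|/R$$

for some constant $c$. Hence $\mathcal D$ is open.

Now let $\|\xi-\xi_0\|<\varepsilon$ and $d=U(w)-\Phi(w,\xi)\ge0$. By (1) with $\|h\|=\varepsilon$, and by self-concordance, the derivatives of $\Phi(w,\cdot)$ of order $j\le3$ are bounded by a constant times $(1+d)^j$. Those of $e^{\Phi}$ are therefore bounded by a constant times $(1+d)^3e^{-d}e^{U(w)}$, and thus by a constant times $e^{U(w)}$. Dominated convergence proves the differentiability claims.

Finally, a boundary point of $\mathcal D$ lies either in $X\setminus\mathcal D$ or on the boundary of $X$. In both cases Fatou's lemma shows that $G$ tends to $+\infty$ there. ■

**Theorem 6** *Under Assumption 1, if $\mathcal D\ne\emptyset$, then $G$ is $M$-self-concordant on $\mathcal D$ for an absolute constant $M$. One may take $M=10^6$.*

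**Proof.** Fix $\xi\in\mathcal D$ and a direction $h$. Expectations refer to the log-concave density $p(w)=e^{\Phi(w,\xi)-G(\xi)}$, and primes denote derivatives at $\xi$ along $h$. Put

$$c=\mathbf E\Phi',\qquad u=\Phi'-c,\qquad r=(\Phi'')^{1/2}.$$

By Lemma 5,

$$G'=c,\qquad G''=\mathbf E(u^2+r^2),\qquad G'''=\mathbf E(u^3+3ur^2+\Phi''').\tag{3}$$

Suppose that $G''\le1/32$. By Markov's inequality, the event $u^2+r^2\le1/4$ has probability at least $7/8$. Applying Part 1 of Lemma 2 to any $w$ in this event shows that $\xi\pm h\in X$. We may therefore define, for all $w\in W$,

$$\delta_\pm(w)=\Phi(w,\xi\pm h)-\Phi(w,\xi)\mp c.$$

On the same event, that lemma gives $|\delta_\pm|\le\frac12+(\log2-\frac12)<1$.

The functions $pe^{\delta_\pm}$ are constant multiples of $e^{\Phi(\cdot,\xi\pm h)}$, so they are log-concave. Lemma 4 gives

$$\mathbf E\max\{\delta_+,\delta_-,0\}^3\le610.$$

By (1), every $w$ satisfies $|u|+r/2\le1/5+\max\{\delta_+,\delta_-\}$. Since $|\Phi'''|\le2r^3$, Equation (3) and Minkowski's inequality yield

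$$|G'''|\le16\,\mathbf E(|u|+r/2)^3\le16\,(610^{1/3}+1/5)^3<11000.$$

Rescaling $h$ gives $|G'''|\le11000\,(32G'')^{3/2}\le 2\cdot10^6(G'')^{3/2}$ in every direction, including those with $G''=0$. The other requirements of Definition 1 are in Lemma 5. ■

From now on $M$ denotes this constant.

## 4 The relative universal barrier

### 4.1 Construction

Let $k\ge1$ and $n\ge0$. We make two assumptions.

**Assumption 2** *The set $K\subset\Re^k\times\Re^n$ is closed and convex, has nonempty interior, and contains no line.*

Let $W$ be the projection of $K^\circ$ onto $\Re^k$, and let $K_w=\{x:(w,x)\in K\}$.

**Assumption 3** *There are $\nu>0$ and $F:K^\circ\to\Re$ such that $\rho=e^{-F/\nu}$ is concave, and $F(w,\cdot)$ is self-concordant on $K_w^\circ$ for every $w\in W$.*

The function $F$ need not be differentiable in $w$, and need not become infinite as $w$ approaches the boundary of $W$.

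Each $F(w,\cdot)$ is a $\nu$-barrier for $K_w$. All these slices have the same recession cone, so by Lemma 2 their conjugate barriers have a common domain $X_0$. For $\theta=(y,\xi)\in\Re^k\times X_0$ define

$$\Phi(w,\theta)=y^Tw+\max_{x\in K_w^\circ}\{\xi^Tx-F(w,x)\},\qquad G(\theta)=\log\int_We^{\Phi(w,\theta)}dw.$$

Thus we maximize over the variables that already have a barrier, and integrate over the others. Since $F$ is convex, $\Phi$ is concave in $w$. By Part 2 of Lemma 2, Assumption 1 holds.

The next lemma uses the scaling argument by which Fradelizi, Madiman, and Wang [9] prove the sharp varentropy bound.

**Lemma 7** *If $G(\theta)<\infty$, then $D^2G(\theta)[\theta,\theta]\le k+\nu$.*

**Proof.** The perspective $s\rho(z/s)$ is concave in $(s,z)$. Hence

$$\Psi(s,v)=\sup_x\left\{\theta^T(v,x)+\nu\log\big(s\rho(v/s,x/s)\big)\right\}=\Phi(v/s,s\theta)+\nu\log s$$

is concave on $\{s>0,\ v/s\in W\}$. By Part 1 of Lemma 3,

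$$\log\int e^{\Psi(s,v)}dv=G(s\theta)+(k+\nu)\log s$$

is concave in $s$. Differentiate twice at $s=1$. ■

We can now prove the first bound.

**Theorem 8** *Under Assumptions 2 and 3, $M^2G^*$ is an $M^2(k+\nu)$-barrier for $K$.*

**Proof.** Since $K$ contains no line, there are $\theta$, $c_0$ and $c_1>0$ such that $\theta^Tz\le c_0-c_1\|z\|$ on $K$. This $\theta$ lies in $\Re^k\times X_0$. The concave function $\rho$ grows at most linearly, so $-F$ grows at most logarithmically. Hence $G(\theta)<\infty$, and Theorem 6 applies.

The Hessian of $G$ is positive definite by (3). Indeed, if a direction has a nonzero $\xi$-component, then $r>0$. For any other nonzero direction, $u$ is a nonconstant affine function of $w$. Applying Part 2 of Lemma 2 to $M^2G$, we find that $G^*$ is $M$-self-concordant on the range of $\nabla G$.

This range is $K^\circ$. On the one hand, $\nabla G(\theta)=\mathbf E(w,x(w))$, where $x(w)$ is the maximizer in the definition of $\Phi$. This is an average of points of $K^\circ$, so it lies in $K^\circ$. On the other hand, let $z_0=(w_0,x_0)\in K^\circ$. Restrict the integral to a small ball centered at $w_0$, choose $x=x_0$, and apply Jensen's inequality. This gives $G(\theta)\ge\theta^Tz_0-c_2$ with $c_2$ independent of $\theta$. Hence $G^*(z_0)<\infty$.

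Finally, at $z=\nabla G(\theta)$, Lemma 7 gives

$$\nabla G^*(z)^T\,\nabla^2G^*(z)^{-1}\,\nabla G^*(z)=D^2G(\theta)[\theta,\theta]\le k+\nu.$$

Multiplication by $M^2$ completes the proof. ■

For $n=0$ and $F=0$, the function $G^*$ is the entropic barrier.

### 4.2 Conic and quadratic inequalities

Let $\mathcal C\subset\Re^n$ be a proper cone. A map $P$ is *$\mathcal C$-concave* if

$$P(\alpha w+(1-\alpha)w')-\alpha P(w)-(1-\alpha)P(w')\in\mathcal C\qquad(0\le\alpha\le1).$$

**Corollary 9** *Let $\mathcal C$ have a $\nu$-barrier, and let $W\subset\Re^k$ be a nonempty open convex set without lines. For every $\mathcal C$-concave map $P:W\to\Re^n$, the set*

$$K=\operatorname{cl}\{(w,x):w\in W,\ P(w)-x\in\mathcal C\}$$

*has an $M^2(k+\nu)$-barrier.*

**Proof.** The map $P$ is continuous, because $c^TP$ is concave for all $c$ in the dual cone, which spans $\Re^n$. Thus $K^\circ=\{(w,x):w\in W,\ P(w)-x\in\mathcal C^\circ\}$. This set contains no line, since neither $W$ nor $\mathcal C$ does.

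Let $g$ be the barrier for $\mathcal C$. The function $e^{-g/\nu}$ is positive and concave on $\mathcal C^\circ$, so it is nondecreasing along every direction in $\mathcal C$. Therefore $F(w,x)=g(P(w)-x)$ satisfies Assumption 3. ■

For the second-order cone the parameter is $O(k+1)$ in every dimension. For positive semidefinite matrices of order $r$ it is $O(k+r)$, whereas the universal bound is $k+r(r+1)/2$.

The order is optimal for every cone. With $P=0$ and $W$ the positive orthant, restriction to each factor gives $\vartheta(K)\ge\max\{k,\vartheta(\mathcal C)\}$. This also shows that the order in Theorem 8 is optimal.

When the slices are ellipsoids, Assumption 3 holds automatically, however their centers and axes vary.

**Corollary 10** *Let $K\subset\Re^k\times\Re^n$, $n\ge1$, be a compact convex set with nonempty interior. If $K_w$ is an ellipsoid for every $w\in W$, then $K$ has an $M^2(k+2)$-barrier.*

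**Proof.** The support function $h(w,\omega)=\max_{x\in K_w}\omega^Tx$ is concave in $w$. By Part 3 of Lemma 3,

$$\rho(w,x)=\Big(\int_{\|\omega\|=1}\big(h(w,\omega)-\omega^Tx\big)^{-n}d\omega\Big)^{-1/n}$$

is concave on $K^\circ$. The integral is $n$ times the volume of the polar of $K_w-x$. Write $K_w=\{x:\|A_w(x-c_w)\|\le1\}$ with $A_w$ square and nonsingular. That polar is an ellipsoid, whose volume is a function of $w$ times

$$(1-\|A_w(x-c_w)\|^2)^{-(n+1)/2}.$$

Take $\nu=2n/(n+1)<2$ and $F=-\nu\log\rho$. On each slice, $F$ differs by a constant from the standard barrier $-\log(1-\|A_w(x-c_w)\|^2)$. Theorem 8 applies. ■

For an infinite family of quadratic inequalities, Theorem 6 gives a barrier directly.

**Corollary 11** *Let $W\subset\Re^k$ be nonempty, bounded, open and convex. Let $q:W\times\Re^n\to\Re$ be concave in $w$ and convex quadratic in $x$, with $\sup_wq(w,x_0)<0$ for some $x_0$. Then*

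$$M^2\log\int_W(-q(w,x))^{-k-1}dw$$

*is an $M^2(k+1)$-barrier for $K=\{x:q(w,x)\le0\text{ for all }w\in W\}$.*

**Proof.** Apply Theorem 6 to $\Phi((\lambda,v),x)=\lambda q(v/\lambda,x)$, with parameter set $\{\lambda>0,\ v/\lambda\in W\}$. Its integral is

$$\int_W\int_0^\infty\lambda^ke^{\lambda q(w,x)}d\lambda\,dw.$$

The function $\sup_wq(w,\cdot)$ is finite and convex, and is negative exactly on $K^\circ$. There the integral is finite and equals $k!\int_W(-q)^{-k-1}dw$. Outside $K$ it is infinite. Since $\mathcal D$ is open, $\mathcal D=K^\circ$. The parameter bound follows from Part 3 of Lemma 3. ■

Concavity in $w$ cannot be omitted. With $k=1$, let $q(\cdot,x)$ be the piecewise linear interpolant of the values $-x_1,\dots,-x_n$. Then $K=\Re^n_+$, and $\vartheta(K)=n$.

## 5 Strongly convex inequalities

We now replace the number of exceptional coordinates by a measure of how far a function is from a quadratic.

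**Assumption 4** *The function $f:\Re^n\to\Re$ is $C^2$, and there are $Q\succ0$ and $\tau\ge0$ such that, for all $x$,*

$$\nabla^2f(x)\succeq Q,\qquad\log\det\big(Q^{-1}\nabla^2f(x)\big)\le\tau.$$

After a linear change of variables we may take $Q=I$. For $\kappa>0$ define $\Lambda$ and $\ell$ by

$$\Lambda(z,\kappa)=\log\Big[\Big(\frac{\kappa}{2\pi}\Big)^{n/2}\int e^{\kappa(z^Tx-f(x))}dx\Big]=\kappa f^*(z)-\ell(z,\kappa).$$

By Part 2 of Lemma 3, $\Lambda(\cdot,\kappa)$ is self-concordant on $\Re^n$. The factor in front of the integral removes the contribution of the quadratic part of $f$. The next lemma bounds what remains.

**Lemma 12** *For all $z$ and $\kappa$, we have $0\le\ell(z,\kappa)\le\tau$.*

**Proof.** Let $\nabla f(x_z)=z$, and put $V(x)=f(x_z+x)-f(x_z)-z^Tx$. Then

$$e^{-\ell(z,\kappa)}=\Big(\frac\kappa{2\pi}\Big)^{n/2}\int e^{-\kappa V(x)}dx.\tag{4}$$

Strong convexity gives $\frac12\|x\|^2\le V(x)\le\frac12\|\nabla V(x)\|^2$. The first inequality implies $\ell\ge0$. The map $\nabla V$ is a diffeomorphism of $\Re^n$ with Jacobian at most $e^\tau$, so the second implies

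$$\int e^{-\kappa V}\ge e^{-\tau}\int e^{-\kappa\|\nabla V\|^2/2}\det\nabla^2V=e^{-\tau}\Big(\frac{2\pi}\kappa\Big)^{n/2}.$$

Hence $\ell\le\tau$. ■

We want to combine the functions $\Lambda(\cdot,\kappa)$ into a single barrier. Theorem 6 allows this with only a one-sided estimate of the second derivative in $\kappa$.

**Lemma 13** *For every $z$, the function $\kappa\mapsto\Lambda(z,\kappa)+\tau\log\kappa$ is concave.*

**Proof.** Write $V=\frac12\|\cdot\|^2+\varphi$, where $\varphi$ is convex and nonnegative. Let $Z_t$ be a standard Brownian motion in $\Re^n$. By (4),

$$S(a):=a^2\ell(z,a^{-2})=-a^2\log\mathbf E\,e^{-\varphi(aZ_1)/a^2}\qquad(a>0).$$

We show that $S$ is convex by a method of Borell [3]. For a smooth function $\psi$ whose derivatives of positive order are bounded, the variational formula of [3, 4] reads

$$-\log\mathbf E\,e^{-\psi(Z_1)}=\inf_v\mathbf E\Big[\psi\Big(Z_1+\int_0^1v_t\,dt\Big)+\frac12\int_0^1\|v_t\|^2dt\Big],$$

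where $v$ ranges over bounded progressively measurable processes. If $\varphi$ is such a function, rescaling $v$ gives

$$S(a)=\inf_v\mathbf E\Big[\varphi\Big(aZ_1+\int_0^1v_t\,dt\Big)+\frac12\int_0^1\|v_t\|^2dt\Big].$$

The expectation is jointly convex in $(a,v)$, so $S$ is convex. A general $\varphi$ is a pointwise limit of nonnegative convex functions of this kind: take its infimal convolution with $j\|\cdot\|$ and mollify. Convexity of $S$ passes to the limit by dominated convergence.

By Lemma 12, $0\le S(a)\le\tau a^2$. The function $S$ is smooth by (4), and convexity gives $S'(a)\le S(2a)/a\le4\tau a$. Differentiating $\ell=\kappa S(\kappa^{-1/2})$ twice, with $a=\kappa^{-1/2}$, we obtain

$$\frac{\partial^2\Lambda}{\partial\kappa^2}=\frac{a^3S'(a)-a^4S''(a)}4\le\frac\tau{\kappa^2}.$$

The lemma follows. ■

We integrate over two parameters. The first selects the scale, and the second provides the curvature needed to bound the barrier parameter. Put $A=4\tau+1$ and $B=40(A+1)$. For $\lambda>0$ and $1<m<2$, let

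$$\Phi((\lambda,m),(z,t))=m\Lambda(z,\lambda/m)-\lambda t+A\log\lambda-\frac B2\Big(m-\frac32\Big)^2,$$

and define $G(z,t)$ by (2).

**Lemma 14** *The function $M^2G$ is a $192M^2B$-barrier for the epigraph of $f^*$.*

**Proof.** Since $m>1$, the function $\Phi$ is self-concordant in $(z,t)$. By Lemma 13, the perspective

$$m\Lambda(z,\lambda/m)+\tau m\log(\lambda/m)$$

is concave in $(\lambda,m)$. The difference between $\Phi$ and this perspective has second derivative, along $(\dot\lambda,\dot m)$,

$$\tau m\Big(\frac{\dot\lambda}\lambda-\frac{\dot m}m\Big)^2-A\frac{\dot\lambda^2}{\lambda^2}-B\dot m^2\le(4\tau-A)\frac{\dot\lambda^2}{\lambda^2}+(2\tau-B)\dot m^2\le0.$$

Thus Assumption 1 holds. With $\sigma=t-f^*(z)$,

$$e^\Phi=\lambda^Ae^{-\lambda\sigma}\;e^{-B(m-3/2)^2/2}\;e^{-m\ell(z,\lambda/m)}.\tag{5}$$

The last factor lies in $[e^{-2\tau},1]$. Hence $G$ is finite exactly when $\sigma>0$, and it is $M$-self-concordant there by Theorem 6.

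It remains to bound the gradient. Fix $(z,t)$ with $\sigma>0$, and let $\mathbf P$ be the probability measure with density proportional to (5). Without the last factor, $\lambda\sigma$ would have a gamma distribution of shape $A+1$. Markov's inequality for $e^{\lambda\sigma/2}$ therefore gives

$$\mathbf P\big(\lambda\sigma>4(A+1)\big)\le e^{2\tau}\,2^{A+1}e^{-2(A+1)}\le\tfrac12.$$

Change variables to $(\kappa,m)$, where $\kappa=\lambda/m$, and put $s(\kappa)=\kappa\sigma+\ell(z,\kappa)$. Since $0\le s(\kappa)\le\lambda\sigma+\tau$,

$$\mathbf P\big(s(\kappa)\le B/8\big)\ge\tfrac12.\tag{6}$$

Given $\kappa$, the logarithm of the density of $m$ is, up to a constant,

$$\gamma(m)=(A+1)\log m-s(\kappa)m-\tfrac B2(m-\tfrac32)^2.$$

We have $-2B\le\gamma''\le-B$. On the event in (6), also $|\gamma'(3/2)|\le B/8$, so the maximizer $m_0$ is within $1/8$ of $3/2$. Since $B\ge80$, the interval $|m-m_0|\le B^{-1/2}$ lies in $(1,2)$, and on it $\gamma\ge\gamma(m_0)-1$. The conditional density is thus at most $e\sqrt B/2$. A density bounded by $H$ has variance at least $1/(12H^2)$, so on this event

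$$\operatorname{Var}(m\mid\kappa)\ge\frac1{24B}.\tag{7}$$

Along any direction in $(z,t)$, the derivative of $\Phi$ has the form $\Phi'=m\,b(\kappa)$. For all real $b$ and $c$, minimization over $b$ shows that

$$\mathbf E\big[(mb-c)^2\mid\kappa\big]\ge c^2\,\frac{\operatorname{Var}(m\mid\kappa)}{\mathbf E(m^2\mid\kappa)}.$$

Take $c=G'$ and use $m<2$, together with (3), (6) and (7). We obtain

$$G''\ge\mathbf E(\Phi'-G')^2\ge\frac{(G')^2}{192B}.$$

This is the required inequality. ■

The second bound follows by duality.

**Theorem 15** *Under Assumption 4, the epigraph of $f$ has an $O(1+\tau)$-barrier. So does every set $\{x:f(x)\le t\}$ with $t>\min f$.*

**Proof.** Since $f$ is finite everywhere, the epigraph of $f^*$ contains no line. By Lemma 14 and Part 4 of Lemma 2, the cone

$$\{(y,a,b):y^Tz+at+b\ge0\text{ whenever }t\ge f^*(z)\}$$

has an $O(1+\tau)$-barrier. For $a>0$, its defining condition is $b\ge af(-y/a)$. The section $a=1$ therefore meets its interior and is a reflected copy of the epigraph of $f$. A further restriction gives the statement about sublevel sets. ■

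As an example, consider a regularized loss

$$f(x)=\frac\mu2\|x\|^2+\frac1p\sum_{i=1}^p\varphi_i(a_i^Tx),\qquad \varphi_i\in C^2,\quad 0\le\varphi_i''\le1.$$

With $\Sigma=p^{-1}\sum_ia_ia_i^T$, one can take $\tau=\log\det(I+\Sigma/\mu)$. If the $j$th eigenvalue of $\Sigma$ is at most $2^{-j}$, the parameter is $O(\log^2(2+1/\mu))$, regardless of $n$ and $p$.

The linear dependence on $\tau$ is necessary, even when the Hessian has condition number at most 2.

**Lemma 16** *For every $k\ge1$ there is a function satisfying Assumption 4 with $\tau=k\log2$ whose epigraph has $\vartheta\ge ck$, where $c>0$ is absolute.*

**Proof.** Put $\eta=1/20$. Choose $\psi\in C^2(\Re)$ with $\psi''$ nondecreasing, equal to 1 on $(-\infty,0]$ and to 2 on $[\eta,\infty)$. Let $f(x)=\sum_{i=1}^k\psi(x_i)$, and let $F$ be a $\nu$-barrier for its epigraph.

Define $g(x)=\min_t\{t+F(x,t)\}$. The minimum is attained at some $t(x)>f(x)$, because $-F$ grows at most logarithmically. Thus $g$ is self-concordant, and $\nabla F(x,t(x))=(\nabla g(x),-1)$. Part 3 of Lemma 2 gives

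$$\nabla g(x)^T(x'-x)-f(x')+f(x)\le\nu\quad\text{for all }x'.$$

Taking $x'=x+(\nabla g(x)-\nabla f(x))/2$ and using $\nabla^2f\preceq2I$, we obtain

$$\|\nabla g(x)-\nabla f(x)\|^2\le4\nu.$$

Average this inequality over $\{-\eta,0,\eta,2\eta\}^k$. There is a coordinate line on which the restriction $\gamma$ of $g$ satisfies $(\gamma'-\psi')^2\le16\nu/k$ at all four grid points.

Suppose that $16\nu/k\le(\eta/20)^2$. By the mean value theorem, $\gamma''\le1.1$ somewhere in $(-\eta,0)$ and $\gamma''\ge1.9$ somewhere in $(\eta,2\eta)$. Self-concordance says that $(\gamma'')^{-1/2}$ is 1-Lipschitz. But $1.1^{-1/2}-1.9^{-1/2}>3\eta$, a contradiction. ■

## 6 Complexity of recentering

Finally, we apply these barriers to the restoration step of the ACCPM. The argument is the usual potential estimate, as in [1, 10, 16].

Let $F_0$ be a barrier for a compact localization set, and let $\|\cdot\|_{\bar y}$ be the norm defined by $\nabla^2F_0(\bar y)$. Call $\bar y$ an *approximate analytic center* if $|DF_0(\bar y)[h]|\le\frac12\|h\|_{\bar y}$ for all $h$. Let a cut $K$ contain $\bar y$ and have a barrier $F_1$ with parameter $\beta\ge1$. As a warm start, take a minimizer $y^+$ of $F_1$ over $\|y-\bar y\|_{\bar y}\le1/2$. As in [16], we count Newton steps from the warm start.

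**Corollary 17** *Starting from $y^+$, the damped Newton method finds an approximate analytic center for $F_0+F_1$ in $O(\beta\log(\beta+1))$ steps. One can choose $F_1$ with*

- *$\beta=O(k+\nu)$ for the sets in Theorem 8 and Corollary 9;*
- *$\beta=O(k+1)$ for the sets in Corollaries 10 and 11;*
- *$\beta=O(1+\tau)$ for the sets in Theorem 15.*

**Proof.** By Lemma 2, $F_0(y^+)\le F_0(\bar y)+1/2$. Let $y$ be an interior point of the updated localization set, and put $r=\|y-\bar y\|_{\bar y}$. The same lemma gives

$$F_0(y)\ge F_0(\bar y)+r/2-\log(1+r).$$

The point $\bar y+(y-\bar y)/(2+2r)$ is feasible in the problem defining $y^+$. Since $e^{-F_1/\beta}$, extended by zero to the boundary of $K$, is nonnegative and concave,

$$F_1(y^+)\le F_1(y)+\beta\log(2+2r).$$

The value of $F_0+F_1$ at $y^+$ therefore exceeds its minimum by at most

$$\frac12+\beta\log2+\max_{r\ge0}\Big\{(\beta+1)\log(1+r)-\frac r2\Big\}=O(\beta\log(\beta+1)).$$

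Until an approximate center is reached, each damped Newton step reduces this value by at least $\frac12-\log\frac32$ [14, Chapter 5]. ■
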